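\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Decomposition of Uniform Distributions on Symmetric Sets\\ and the High-SNR Cooperation Gain of\\ Peak-Limited Vector Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the scalar two-user peak-limited Gaussian multiple access channel, independent users attain the cooperative capacity at high signal-to-noise ratio (SNR), because a uniform variable splits into independent summands in any proportion. We study the vector problem. We first show that if a sum of two independent vectors is uniform on a bounded centrally symmetric set, then both summands are symmetric and are functions of the sum. We then prove rigidity for three classes of symmetric convex bodies of dimension at least two. If the boundary has a strictly convex piece, the uniform distribution is indecomposable. If the body is circular with complex faces, it decomposes only along direct sums. If the body is a zonotope, only its one-dimensional direct factors can be shared. As a consequence, for two users and every channel matrix, we decide whether the cooperation gain vanishes at high SNR, both for optical channels with per-LED peak constraints and for complex channels with quadratic peak constraints.
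\end{abstract}

\section{Introduction}

Optical wireless links with intensity modulation and direct detection are usually modeled as Gaussian channels with bounded inputs~\cite{LMW}. Radio links with saturating amplifiers lead to similar models over the complex numbers. At high SNR the best strategy on such a channel is to make the noiseless received signal uniform on the set of its possible values. With several LEDs and photodetectors this set is a zonotope, and its volume determines the high-SNR capacity~\cite{LMWW}.

In a multiple access channel (MAC) the received signal is a sum of independent terms, so the uniform distribution may be out of reach. For the scalar peak-limited MAC, optimal inputs are studied in~\cite{MMK} and capacity bounds in~\cite{Chaaban,ZZ}. Li, Chen and Zhou~\cite{LCZ} closed the high-SNR gap for two users. By dividing the binary digits of a uniform variable between the users, they showed that independence costs nothing asymptotically, whatever the ratio of the peaks. This leaves the question of which vector channels have the same property. Equivalently, how can the uniform distribution on a convex body be decomposed?

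The classical theory of decompositions is presented in~\cite{LO}. Lewis~\cite{Lewis} found all decompositions for an interval, and Gabardo and Lai~\cite{GL} treated the cube. We know of no published answer for curved bodies or for general zonotopes. Bianchi~\cite[Problem~3]{Bianchi} raised the related question of when the Fourier--Laplace transform of a convex body has no nontrivial entire factors. That approach cannot settle the curved case, since the transform of a ball is an infinite product. Positivity of the factors has to be used.

The contributions of this paper are the following.
\begin{enumerate}
\item \emph{Symmetry and Unique Decodability:} If a sum of two independent vectors is uniform on a bounded centrally symmetric set, then both are symmetric and can be recovered from the sum (Theorem~\ref{thm:ud}). No convexity is needed.
\item \emph{Rigidity of Decompositions:} In dimension at least two, the uniform distribution on a symmetric convex body with a strictly convex boundary piece is indecomposable (Theorem~\ref{thm:curved}). No smoothness is assumed. On a circular body with complex faces, every decomposition is a direct sum (Theorem~\ref{thm:circ}). On a zonotope, each indecomposable direct factor of dimension at least two goes to a single summand (Theorem~\ref{thm:zon}).
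\item \emph{Criteria for a Vanishing Cooperation Gain:} In the two-user optical MAC with per-LED peak constraints, the gain vanishes at high SNR if and only if no minimal linear dependence among three or more channel columns involves both users. In the complex MAC with quadratic peak constraints, it vanishes if and only if the users' signal spaces meet only at the origin (Theorem~\ref{thm:mac}).
\end{enumerate}

Several ideas come from earlier work. Symmetry of the factors drives the one-dimensional arguments in~\cite{KR,Lewis}, where it is deduced from the location of zeros. Attaching a vector field to a Fourier factorization was suggested by the work of Liu, Lu, Sun and Yang on covariograms~\cite{LLSY}. Appendix~\ref{app:hf} adapts microlocal defect measures~\cite{Gerard,Tartar}, and Appendix~\ref{app:poly} counts zeros by mean motions, as in~\cite{JT}.

Sec.~\ref{sec:model} describes the channel. Sec.~\ref{sec:dec} contains the decomposition results and Sec.~\ref{sec:cap} their consequences for capacity. Sec.~\ref{sec:con} lists what remains open.

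\textbf{Notation:} A convex body is a compact convex set with nonempty interior, and a set $K$ is symmetric if $K=-K$. We write $|K|$ for volume, $\lin$ for real linear span, $h_K$ for the support function, and $K_u$ for the face of $K$ on which $u\cdot x$ is maximal. Surface measure on $\partial K$ is $dA$, and $n=n(s)$ is the outer unit normal, defined almost everywhere. We put $|x\wedge x'|^2=|x|^2|x'|^2-(x\cdot x')^2$. Differential entropy is $\mathsf{h}(\cdot)$. The letters $c$ and $C$ denote positive constants that may change from line to line. Standard facts on convex bodies can be found in~\cite{Schneider}.

\section{Channel Model}\label{sec:model}

The output of the two-user vector MAC is
\begin{equation}
Y=H_1X_1+H_2X_2+Z,\qquad Z\sim\mathcal N(0,\sigma^2I_d).
\end{equation}
The input $X_j$ must lie in a compact convex set $\mathcal X_j$ that has a center of symmetry. There is no average constraint. Two cases are of particular interest.
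\begin{itemize}
\item In the \emph{optical MAC}, each entry of $X_j$ is the intensity of one LED, and $\mathcal X_j=\prod_k[0,\mathsf A_{jk}]$ with $\mathsf A_{jk}>0$.
\item In the \emph{complex MAC}, all vectors and matrices are complex, and $\mathcal X_j$ is a bounded set defined by finitely many inequalities $x^*B_{jk}x\le1$, with $B_{jk}$ Hermitian and positive semidefinite. This covers per-antenna amplitude limits, limits on the total instantaneous power, and their combinations.
\end{itemize}

Put $S_j=H_jX_j$ and $K=H_1\mathcal X_1+H_2\mathcal X_2$. After translating the inputs and discarding output directions that contain only noise, we may assume that $K$ is a symmetric convex body in $\R^d$.

The sum-capacity $\mathsf C_{\rm sum}$ is the maximum of $\mathsf I(S_1+S_2;Y)$ over independent admissible inputs~\cite{EK}. The cooperative capacity $\mathsf C_{\rm coop}$ is the same maximum without independence. The \emph{high-SNR cooperation gain} is
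\begin{equation}
\Gamma=\lim_{\sigma\to0}\,(\mathsf C_{\rm coop}-\mathsf C_{\rm sum}).
\end{equation}
The limit exists by Proposition~\ref{prop:limit}. For $d=1$, the result of~\cite{LCZ} is that $\Gamma=0$.

\section{Decomposition of Random Vectors}\label{sec:dec}

Throughout this section $S_1$ and $S_2$ are independent, with laws $\mu$ and $\nu$, and $S=S_1+S_2$ is uniform on a bounded symmetric set $K\subset\R^d$ of positive measure. Both summands are then bounded. By moving a constant from one to the other we assume $\E S_1=\E S_2=0$. Let $P$ and $Q$ be the convex hulls of their supports.

\subsection{Symmetry and unique decodability}

\begin{theorem}\label{thm:ud}
Let $K$ be a bounded symmetric measurable set of positive measure. There are odd measurable functions $V_1,V_2$ on $K$ such that $S_j=V_j(S)$ almost surely. In particular, $\mu$ and $\nu$ are symmetric.
\end{theorem}

\begin{proof}
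Let $V_j(s)=\E[S_j\mid S=s]$ and $G(s)=\E[S_1\cdot S_2\mid S=s]$, extended by zero outside $K$. Since convolution is commutative,
\[
\sum_{k=1}^d\big((x_k\mu)*\nu\big)*\big(\mu*(y_k\nu)\big)=(\mu*\nu)*\sum_{k=1}^d(x_k\mu)*(y_k\nu).
\]
In terms of densities this reads $\sum_kV_{1,k}*V_{2,k}=\one_K*G$. Both sides are continuous. Evaluating at the origin and using $K=-K$ gives
\begin{equation}\label{eq:orth}
\E[V_1(S)\cdot V_2(-S)]=\E[G(S)]=\E[S_1\cdot S_2]=0 .
\end{equation}
As $V_1(s)+V_2(s)=s$, we can write $V_1=O_1+V_e$ and $V_2=O_2-V_e$ with $O_1,O_2$ odd and $V_e$ even. Then \eqref{eq:orth} says $\E[O_1\cdot O_2]=-\E|V_e|^2$, so
\[
\E[V_1(S)\cdot V_2(S)]=-2\E|V_e|^2 .
\]
On the other hand $S_2-V_2(S)=-(S_1-V_1(S))$, which yields
\[
0=\E[S_1\cdot S_2]=\E[V_1(S)\cdot V_2(S)]-\E|S_1-V_1(S)|^2 .
\]
Hence $\E|S_1-V_1(S)|^2+2\E|V_e|^2=0$, and both terms vanish.
\end{proof}

From now on $K$ is a symmetric convex body. Then $K=P+Q$, the sets $P$ and $Q$ are symmetric, and $K_u=P_u+Q_u$ for every $u$.

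We next compare the decoded values at two points that differ by $h\in\R^d$. For $s\in K\cap(K-h)$ put
\[
(x,y)=(V_1,V_2)(s+h),\qquad (x',y')=(V_1,V_2)(s),\qquad U=x-x',
\]
so that $y-y'=h-U$. Let $\M_h[G]$ be the integral of $G(x,y,x',y')$ over $s\in K\cap(K-h)$. Let $L_h=K\setminus(K-h)$. In integrals over $L_{\pm h}$, the pair $(x,y)$ means $(V_1,V_2)(s)$.

\begin{lemma}\label{lem:id}
For every $h$ and every continuous $G$,
\begin{equation}\label{eq:swap}
\M_h[G(x,y,x',y')]=\M_h[G(x,-y',x',-y)].
\end{equation}
For every smooth vector field $\Xi$,
\begin{equation}\label{eq:I1}
\M_h\big[(\Xi(x)-\Xi(x'))\cdot(U-h)\big]=2\Big(\int_{L_h}+\int_{L_{-h}}\Big)\Xi(x)\cdot y\,ds .
\end{equation}
In particular $\M_h[|U|^2]\le C|h|$. For every smooth function $\varphi$,
\begin{equation}\label{eq:I2}
\tfrac12\M_h\big[(\nabla\varphi(x)+\nabla\varphi(x'))\cdot h\big]
=\Big(\int_{L_h}-\int_{L_{-h}}\Big)\big(\varphi(x)+\nabla\varphi(x)\cdot y\big)ds+\M_h[R_\varphi],
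\end{equation}
where $R_\varphi=\tfrac12(\nabla\varphi(x)+\nabla\varphi(x'))\cdot U-\varphi(x)+\varphi(x')$.
\end{lemma}

\begin{proof}
Let $(S_1',S_2')$ be an independent copy of $(S_1,S_2)$, with sum $S'$. By Theorem~\ref{thm:ud}, for bounded $k$,
\[
\int\M_h[G]\,k(h)\,dh=|K|^2\,\E\big[G(S_1,S_2,S_1',S_2')\,k(S-S')\big].
\]
Replacing $(S_2,S_2')$ by $(-S_2',-S_2)$ preserves both the joint law and $S-S'$. This proves \eqref{eq:swap} for almost every $h$. Both sides are continuous in $h$, because translation is continuous in $L^1$.

By \eqref{eq:swap}, $\M_h[B(x,x')\cdot(y+y')]=0$ for every continuous $B$. Write $\Xi=\Xi(x)$ and $\Xi'=\Xi(x')$. We have
\[
\Xi\cdot y\pm\Xi'\cdot y'=\tfrac12(\Xi\pm\Xi')\cdot(y+y')+\tfrac12(\Xi\mp\Xi')\cdot(h-U).
\]
Apply $\M_h$, noting that $s+h$ ranges over $K\setminus L_{-h}$ and $s$ over $K\setminus L_h$. The upper sign gives \eqref{eq:I1}, since $\E[\Xi(S_1)\cdot S_2]=0$. The lower sign with $\Xi=\nabla\varphi$ gives \eqref{eq:I2}. The bound on $\M_h[|U|^2]$ is the case $\Xi(x)=x$ of \eqref{eq:I1}, because $|L_h|\le C|h|$.
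\end{proof}

The next lemma says that the increments of $V_1$ associated with strictly convex parts of $\partial K$ are asymptotically radial.

\begin{lemma}\label{lem:hf}
\begin{enumerate}
\item[(i)] For almost every $s\in\partial K$, the faces $P_n$ and $Q_n$ lie in $\lin K_n$.
\item[(ii)] Let $\chi\ge0$ be smooth with compact support. Suppose that $K_u$ is a single point whenever $\conv(P_u\cup-P_u)$ meets $\supp\chi$. Then for every unit vector $h$, as $\eps\downarrow0$,
\[
\M_{\eps h}\big[(\chi(x)+\chi(x'))\,|x\wedge x'|^2\big]=o(\eps).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:hf}.
\end{proof}

\subsection{Decomposition on a body with a strictly convex piece}

\begin{theorem}\label{thm:curved}
Let $d\ge2$, and let $K$ be a symmetric convex body whose boundary contains a nonempty relatively open set $O$ of extreme points. Then $S_1$ or $S_2$ is constant.
\end{theorem}

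The hypothesis holds if $K$ is strictly convex. It also holds if $\partial K$ is of class $C^2$, since the Gaussian curvature is then positive somewhere. The idea is to show that, near the boundaries of their supports, $\mu$ and $\nu$ are mixtures of surface measures on dilates of $O$. Sums of points on two such surfaces cannot be uniquely decoded.

\begin{proof}
Suppose that neither summand is constant.

\emph{Step 1: $P$ and $Q$ are locally dilates of $K$.}
A face $K_u$ that meets $O$ is a single point, since otherwise it would contain non-extreme points of $O$. The set $\mathcal U$ of nonzero $u$ with $K_u\subset O$ is open. Each $s\in O$ has a unique representation $s=p(s)+q(s)$ with $p(s)\in P$ and $q(s)\in Q$, and $p$ is continuous by compactness. Lemma~\ref{lem:hf}(i) and continuity give $p(s)=a(s)s$ on $O$, with $0\le a(s)\le1$.

Let $u,u'$ be unit normals at $s,s'\in O$. From $u\cdot p(s')\le u\cdot p(s)$ we get
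\[
(a(s')-a(s))\,h_K(u)\le u\cdot(s-s')\le(u-u')\cdot(s-s').
\]
By symmetry, $|a(s)-a(s')|\le C|u-u'||s-s'|$. So $a$ is Lipschitz, and its derivative vanishes wherever the normal is unique, hence almost everywhere. After shrinking $O$, it is a constant $a$. If $a=0$, then $h_P=0$ on the open set $\mathcal U$, and the symmetric set $P$ is $\{0\}$. The case $a=1$ is excluded in the same way. Put $b=1-a$.

Fix $s_0\in O$ with unit normal $u_0$, and shrink $O$ so that $u_0\cdot s>0$ on $O$. The point $x_0=as_0$ is exposed in $P$, as $P_{u_0}=\{x_0\}$. We claim that $x_0$ has a neighborhood $G\subset\{u_0\cdot x>0\}$ such that
\begin{equation}\label{eq:G}
\conv(P_u\cup-P_u)\cap G\ne\emptyset\quad\Longrightarrow\quad u\in\mathcal U\ \text{ or }\ -u\in\mathcal U .
\end{equation}
Since $x_0$ is extreme, by compactness it suffices to show that $x_0\in P_u$ implies $K_u=\{s_0\}$. Every $u'$ on the segment $[u_0,u]$ is nonzero and satisfies $x_0\in P_{u'}$. The set of such $u'$ with $K_{u'}=\{s_0\}$ is closed. It is also open in the segment, because $P_{u'}=aK_{u'}$ on $\mathcal U$. Hence it contains $u$, and \eqref{eq:G} follows.

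If $x\in P\cap G$, $y\in Q$ and $s=x+y\in\partial K$, then \eqref{eq:G} gives $s\in O$ and $(x,y)=(as,bs)$. Consequently, for a unit vector $h$ and a continuous $\Theta$ that vanishes for $x\notin G$,
\begin{equation}\label{eq:layer}
\frac1\eps\int_{L_{\eps h}}\Theta(x,y)\,ds\longrightarrow\int_O\Theta(as,bs)\,(n\cdot h)_+\,dA .
\end{equation}

\emph{Step 2: An estimate for the derivatives of $\mu$.}
Choose a smooth $\chi\ge0$, compactly supported in $G$, with $\chi(x_0)>0$. Choose $\eta>0$ so small that $\chi>0$ on the cap $\{x\in P:u_0\cdot(x_0-x)\le2\eta\}$. Let $G_0$ be a small ball around $x_0$, inside the cone over $O$, on which $u_0\cdot(x_0-x)<\eta$.

Fix a unit vector $h$. The constants below do not depend on it. By Lemma~\ref{lem:id}, the measures $\eps^{-1}|U|^2\M_{\eps h}$ have bounded mass. Let $\mathfrak m$ be a weak limit point, as $\eps\downarrow0$, of their images under $(x,y,x',y')\mapsto(x,x',e)$, where $e=U/|U|$. Since $|x\wedge x'|=|U||x\wedge e|$, Lemma~\ref{lem:hf}(ii) shows that, $\mathfrak m$-almost everywhere,
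\begin{equation}\label{eq:line}
\chi(x)+\chi(x')>0\quad\Longrightarrow\quad x,x'\in\R e .
\end{equation}

Let $\vartheta$ be smooth, zero on $(-\infty,u_0\cdot x_0-2\eta]$, and with $\vartheta'>0$ elsewhere. Let $\omega\ge0$ be even, homogeneous of degree zero, and smooth away from the origin. Apply \eqref{eq:I1} to $\Xi(x)=\omega(x)\vartheta(u_0\cdot x)u_0$. The quotient
\[
\frac{(\Xi(x)-\Xi(x'))\cdot U}{|U|^2}=\int_0^1e\cdot D\Xi(x'+tU)e\,dt
\]
is a continuous function of $(x,x',e)$. It vanishes if both $x$ and $x'$ are outside the cap. Otherwise, by \eqref{eq:line}, it equals
\[
\omega(e)(u_0\cdot e)^2\int_0^1\vartheta'\big(u_0\cdot(x'+tU)\big)\,dt .
\]
This is nonnegative, and it is at least $c\,\omega(e)$ if $x$ or $x'$ lies in $G_0$. Divide \eqref{eq:I1} by $\eps$ and pass to the limit. The term $\M_{\eps h}[(\Xi(x)-\Xi(x'))\cdot h]$ tends to zero, so \eqref{eq:layer} gives
\begin{equation}\label{eq:mass}
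\int_{\{x\in G_0\text{ or }x'\in G_0\}}\omega(e)\,d\mathfrak m\le C\int_O\omega(s)\,|n\cdot h|\,dA .
\end{equation}
By approximation this also holds for continuous $\omega$.

For $\varphi\in C_c^\infty(G_0)$, let $\varphi^\sharp(s)$ be the largest absolute value of the second derivative of $\varphi$ along the line $\R s$, parametrized by arc length. On that line, $\varphi$ and its first derivative are bounded by $C\varphi^\sharp(s)$. The quotient
\[
\frac{R_\varphi}{|U|^2}=\int_0^1\big(t-\tfrac12\big)\,e\cdot D^2\varphi(x'+tU)e\,dt
\]
is continuous in $(x,x',e)$. It vanishes unless $x$ or $x'$ lies in $G_0$, and in that case \eqref{eq:line} bounds it by $\varphi^\sharp(e)$. Divide \eqref{eq:I2} by $\eps$, and use \eqref{eq:layer} and \eqref{eq:mass}. We obtain
\begin{equation}\label{eq:main}
\Big|\int\partial_h\varphi\,d\mu\Big|\le C\int_O\varphi^\sharp(s)\,|n(s)\cdot h|\,dA(s).
\end{equation}

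\emph{Step 3: $\mu$ and $\nu$ are locally radial.}
Use coordinates $w=rs$ with $r>0$ and $s\in\partial K$. In these coordinates Lebesgue measure is $r^{d-1}dr\,m(ds)$, where $m(ds)=(s\cdot n)\,dA$. Take an open interval $I\ni a$ and a connected neighborhood $O_0\subset O$ of $s_0$ such that $G_1=\{rs:r\in I,\ s\in O_0\}$ has its closure in $G_0$.

Let $\tau$ be independent of $S_1$, with a smooth density $\kappa$ supported close to $1$, and let $\mu_\kappa$ be the law of $\tau S_1$. For $\varphi\in C_c^\infty(G_1)$, apply \eqref{eq:main} to $\varphi_\kappa(x)=\E[\tau^{-1}\varphi(\tau x)]$. We have
\[
\varphi_\kappa(rs)=\int\kappa(r'/r)\,\varphi(r's)\,\frac{dr'}{r'},
\]
so $\varphi_\kappa^\sharp(s)\le C_\kappa\int|\varphi(rs)|\,dr$. Therefore
\[
\Big|\int\partial_h\varphi\,d\mu_\kappa\Big|\le C_\kappa\int|\varphi(w)|\,|n(w)\cdot h|\,dw,\qquad n(rs):=n(s).
\]
Thus $\mu_\kappa$ has a locally Lipschitz density $\rho$ on $G_1$, and $|\nabla\rho\cdot h|\le C_\kappa|n\cdot h|$ almost everywhere. Letting $h$ run over a countable dense set shows that $\nabla\rho$ is parallel to $n$ almost everywhere. The coordinates $(r,s)$ are locally bi-Lipschitz, so $\rho(rs)$ does not depend on $s$.

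Now let $\tau$ concentrate at $1$. On $G_1$ the measure $\mu$ has the product form $\alpha(dr)\,m(ds)$, and $\alpha\ne0$ because $x_0\in\supp\mu$. The same argument shows that $\nu$ has the form $\beta(dr)\,m(ds)$ near $bs_0$, with $\beta\ne0$. We may use the same $O_0$ for both.

\emph{Step 4: Contradiction.}
By Theorem~\ref{thm:ud}, addition is injective on a set of full $\mu\otimes\nu$ measure. By Fubini's theorem there are $r,r'>0$ such that $(s,s')\mapsto rs+r's'$ is injective on a subset of $O_0\times O_0$ of full measure.

In suitable orthonormal coordinates, a part of $O_0$ is the graph of a strictly convex function $\gamma$ over a closed cube in $\R^{d-1}$. Write $s=(t,\gamma(t))$ and $s'=(t',\gamma(t'))$. Consider the parallel segments in $(t,t')$-space on which only $t_1$ and $t_1'$ vary and $rt_1+r't_1'$ is fixed. Along each of them only the last coordinate of $rs+r's'$ changes, and it is the strictly convex function $r\gamma(t)+r'\gamma(t')$.

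On the segment through the point where $t=t'$ is the center of the cube, this function has its minimum at that point, by Jensen's inequality. It therefore has an interior minimum on all nearby segments. A strictly convex function is locally bi-Lipschitz on each side of an interior minimum, so it is not injective on any set of full measure. This contradicts injectivity on a full-measure subset of almost every segment.
\end{proof}

\subsection{Decomposition on a circular body}

Identify $\R^d$ with $\C^{d/2}$. Let $R_\phi$ be multiplication by $e^{i\phi}$ and put $J=R_{\pi/2}$. A body is \emph{circular} if it is invariant under all $R_\phi$. It has \emph{complex faces} if $\lin(K_u-K_u)$ is invariant under $J$ for every $u$. Such a body need not have a strictly convex piece, as a product of discs shows.

\begin{theorem}\label{thm:circ}
Let $K$ be a circular convex body with complex faces. Then $\lin P\cap\lin Q=\{0\}$. Hence $K$ is the direct sum of $P$ and $Q$, and $S_1$ and $S_2$ are uniform on $P$ and $Q$.
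\end{theorem}

\begin{proof}
\emph{Step 1: The summands are circular.}
For $z\in\C^d$ let $f(z)=\E e^{z\cdot S_1}$ and $g(z)=\E e^{z\cdot S_2}$. The product $fg$ is invariant under the connected group $\{R_\phi\}$, which therefore preserves each irreducible component of its zero set. So $f\circ R_\phi$ and $f$ have the same zeros, with the same multiplicities. On each complex line through the origin their quotient is a zero-free entire function of order at most one. It equals $1$ at the origin, and it is even by Theorem~\ref{thm:ud}. Hence it is identically $1$. Thus $\mu$, and likewise $\nu$, is invariant under all $R_\phi$.

It suffices to show that $h_P(n)h_Q(n)=0$ almost everywhere on $\partial K$. Indeed, a vector in $\lin P\cap\lin Q$ is then orthogonal to almost every normal, and so it is zero.

Suppose this fails. By Alexandrov's theorem, almost every boundary point lies on a ball contained in $K$. By Lemma~\ref{lem:hf}(i) we can choose such a point whose unit normal $u$ satisfies
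\[
a:=h_P(u)>0,\qquad b:=h_Q(u)>0,\qquad P_u,Q_u\subset\lin K_u .
\]
Put $W=\lin(K_u-K_u)=u^\perp\cap\lin K_u$. The functional $\ell(x)=u\cdot x+i\,Ju\cdot x$ is complex linear, with $|\ell|\le a$ on $P$ and $|\ell|\le b$ on $Q$. For small $t>0$ let
\[
K^t=\{s\in K:u\cdot s\ge a+b-t\},\qquad E_t=K^t-K^t,\qquad\theta_0=\frac ut,\qquad\eta=\frac{Ju}{\sqrt t}.
\]
The convex set $E_t$ contains a ball of radius $c$ in $W$ and a ball of radius $c\sqrt t$ in $u^\perp$, both centered at the origin.

\emph{Step 2: Decoding is equicontinuous at the scale $E_t$.}
Put $T=V_1-V_2$ and
\[
A_\theta(s)=e^{\theta\cdot s}\one_K(s),\qquad B_\theta(s)=e^{\theta\cdot T(s)}\one_K(s),\qquad N_t=\|A_{\theta_0}\|_2^2 .
\]
Let $\theta$ be one of $\theta_0$ and $\theta_0\pm\eta$. Since $K$ is circular and $1/t\le|\theta|\le1/t+1/2$, we have $\|A_\theta\|_2^2\le CN_t$. Also $|Ju\cdot s|\le C\sqrt t$ on $K^t$, so $\theta\cdot s\ge h_K(\theta)-C$ there.

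Let $h\in E_t$, say $s_1,s_1+h\in K^t$. For every $s\in K$ we have $A_\theta^2\ge cA_\theta^2(s)$ on the segment from $(s+s_1)/2$ to $(s+s_1+h)/2$. Hence
\[
|h|\int_{h^\perp}\max_{w+\R h}A_\theta^2\,dw\le C\|A_\theta\|_2^2 .
\]
The function $A_\theta^2$ is unimodal on lines. It follows that, for $0<\delta<1$,
\begin{equation}\label{eq:mod}
\|A_\theta(\cdot+\delta h)-A_\theta\|_2^2\le\|A_\theta^2(\cdot+\delta h)-A_\theta^2\|_1\le C\delta N_t .
\end{equation}

The Fourier transforms of $A_\theta$ and $B_\theta$ are $|K|f(\theta+i\xi)g(\pm\theta+i\xi)$. They have the same modulus, because $\nu$ is symmetric. So $B_\theta$ has the same $L^2$ norm and the same $L^2$ modulus of continuity as $A_\theta$. By \eqref{eq:swap}, for $\eta'\in\{0,\pm\eta\}$ and any $h$,
\[
\int B_{\theta_0+\eta'}(s+h)B_{\theta_0-\eta'}(s)\,ds=\int A_{\theta_0}(s+h)A_{\theta_0}(s)\,e^{\eta'\cdot(T(s+h)-T(s))}\,ds .
\]
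At $h=0$ this equals $N_t$. For $h\in\delta E_t$, the Cauchy--Schwarz inequality shows that the left side is within $C\sqrt\delta N_t$ of that value. Combining the three choices of $\eta'$ and writing $\zeta=\eta\cdot T$, we get
\[
\int A_{\theta_0}(s+h)A_{\theta_0}(s)\big[\cosh(\zeta(s+h)-\zeta(s))-1\big]\,ds\le C\sqrt\delta\,N_t .
\]
Together with \eqref{eq:mod}, this shows that $\Phi=A_{\theta_0}\arctan\zeta$ satisfies
\begin{equation}\label{eq:equi}
\|\Phi(\cdot+h)-\Phi\|_2^2\le C\sqrt\delta\,N_t\qquad\text{for all }h\in\delta E_t .
\end{equation}

\emph{Step 3: A reflection that violates \eqref{eq:equi}.}
Let $\phi$, $\psi$ and $\chi$ be the arguments of $\ell(x)$, $\ell(y)$ and $\ell(x+y)$. Define
\[
\tilde x=R_{2(\chi-\phi)}x,\qquad\tilde y=R_{2(\chi-\psi)}y,
\]
leaving $(x,y)$ fixed if one of the three numbers is zero. This reflects $\ell(x)$ and $\ell(y)$ in the line through their sum, so it preserves $\ell(x+y)$. On the product of the orbits of $x$ and $y$, the angle $\chi-\phi$ depends only on $\psi-\phi$. The map shifts $\phi$ by twice this angle and negates $\psi-\phi$, so it preserves Haar measure. By Step~1 it preserves $\mu\otimes\nu$. By Theorem~\ref{thm:ud} it induces a measure-preserving map $s\mapsto\tilde s=\tilde x+\tilde y$ of $K$, with $T(\tilde s)=\tilde x-\tilde y$ and $A_{\theta_0}(\tilde s)=A_{\theta_0}(s)$.

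Give $s$ the probability density $A_{\theta_0}^2/N_t$ and let $t\to0$. The following estimates hold in probability. By convexity, the cross-section of $K$ at depth $r$ in direction $u$, divided by $r^{d-1}$, is nonincreasing in $r$. Hence $a+b-u\cdot s=O(t)$. So $x$ and $y$ approach $P_u$ and $Q_u$, and $bx-ay$ approaches $W$.

Given the two orbits, $\phi$ and $\psi$ are independent, with densities proportional to $\exp(2|\ell(x)|\cos\phi/t)$ and $\exp(2|\ell(y)|\cos\psi/t)$. Thus $(\phi,\psi)/\sqrt t$ converges in law to a nondegenerate Gaussian vector, and $\chi=(a\phi+b\psi)/(a+b)+o(\sqrt t)$. Therefore
\begin{align}
\tilde s-s&=\frac{2(\psi-\phi)}{a+b}\,J(bx-ay)+o(\sqrt t),\label{eq:disp}\\
\zeta(s)&=\frac{a\phi-b\psi}{\sqrt t}+o(1),\qquad
\zeta(\tilde s)-\zeta(s)=\frac{4ab}{a+b}\,\frac{\psi-\phi}{\sqrt t}+o(1).\label{eq:jump}
\end{align}
Since $JW=W$ and $\tilde s-s\in u^\perp$, equation \eqref{eq:disp} gives $\tilde s-s\in o(1)E_t$.

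Let $\Phi_\delta(s)$ be the average of $\Phi$ over $s+\delta E_t$. Then $\|\Phi-\Phi_\delta\|_2^2\le C\sqrt\delta N_t$ by \eqref{eq:equi}. Moreover $|\Phi_\delta(s)|\le Ce^{\theta_0\cdot s}$, and
\[
|\Phi_\delta(s+h)-\Phi_\delta(s)|\le C\frac{\delta'}{\delta}\,e^{\theta_0\cdot s}\qquad\text{for }h\in\delta'E_t,\ \delta'\le\delta .
\]
Letting first $t\to0$ and then $\delta\to0$, we conclude that
\[
N_t^{-1}\int_K|\Phi(\tilde s)-\Phi(s)|^2ds\to0 .
\]
The left side is the mean of $(\arctan\zeta(\tilde s)-\arctan\zeta(s))^2$, which has a positive limit by \eqref{eq:jump}. This contradiction proves that $\lin P\cap\lin Q=\{0\}$. The summands are then complementary linear projections of $S$, so they are uniform.
\end{proof}

\subsection{Decomposition on a zonotope}

Let $K=\sum_k[-v_k,v_k]$ with nonzero generators $v_k$. A \emph{circuit} is a minimal linearly dependent subfamily of the generators. Being equal or lying in a common circuit is an equivalence relation on the indices, and the spans of its classes form a direct sum~\cite[Ch.~4]{Oxley}. This gives $K=K_1\oplus\dots\oplus K_r$. We call the $K_l$ the \emph{components} of $K$.

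\begin{theorem}\label{thm:zon}
Let $K$ be a zonotope and $K_l$ a component of dimension at least two. Then the projection of $S_1$ or of $S_2$ onto $\lin K_l$, along the other components, is constant.
\end{theorem}

The proof reduces to the plane. Let $\Pi$ be a symmetric convex polygon with $2D\ge6$ edges. A \emph{chain} is a sequence of $D-1$ consecutive edges, so it connects two opposite edges. Its \emph{chord} joins its endpoints. Its \emph{top} is the vertex or edge of the chain that is farthest from the line of the chord. If the top is an edge, it is parallel to the chord and is neither the first nor the last edge of the chain.

If $\Pi=\bar P+\bar Q$, each edge of $\Pi$ is the sum of a face of $\bar P$ and a face of $\bar Q$. A summand \emph{contributes} to the edge if its face is not a point.

\begin{lemma}\label{lem:poly}
Let $\rho$ be a probability density on $\Pi$ that is continuous on $\Pi$, polynomial on each cell of a finite polygonal subdivision, and positive at the vertices of $\Pi$. Suppose that $\rho$ is the convolution of two probability measures whose supports have convex hulls $\bar P$ and $\bar Q$. Then for each chain one of the two summands, called the \emph{flat} one, has the following properties.
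\begin{enumerate}
\item[(i)] It contributes to no edge of the chain other than the top.
\item[(ii)] If the top is an edge to which it alone contributes, then the chord is an even integer multiple of the top.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:poly}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zon}]
We first show that in Lemma~\ref{lem:poly} one of $\bar P,\bar Q$ must be a point. Suppose not. Let $e_1,\dots,e_{2D}$ be the edge vectors in cyclic order, so that $e_{k+D}=-e_k$.

If one summand is a segment, say $\bar P$ is parallel to $e_1$, consider the chain $e_1,\dots,e_{D-1}$. Then $\bar P$ contributes to its first edge and $\bar Q$ to its last, contrary to (i).

So both summands are two-dimensional, and each contributes to some edge of every chain. By (i), the top of every chain is an edge to which the flat summand contributes. Every edge is the first edge of some chain, and so has only one contributor. Labeling the edges by their contributors, every chain reads $\mathsf a^j\mathsf b\,\mathsf a^k$ with $j,k\ge1$, where $\mathsf b$ is the flat summand.

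Shift the chain forward until $j=1$. The next chain begins with $\mathsf b$, so it contains exactly one $\mathsf a$. Hence $k=1$ and $D=4$. Now (ii) gives $e_{l-1}+e_{l+1}=m_le_l$ with odd integers $m_l$. In particular
\[
e_1+e_3=m_2e_2,\qquad e_3-e_1=m_4e_4,\qquad e_2+e_4=m_3e_3 .
\]
Thus $m_3(m_2e_2+m_4e_4)=2e_2+2e_4$, and so $m_2m_3=2$. This is impossible for odd integers.

We return to $K$ and merge parallel generators, so that every circuit has at least three elements. Let $v_j$ and $v_k$ be distinct generators of $K_l$. Take a circuit containing them and a third generator $v$. Extend the circuit with $v$ removed to a basis consisting of generators, and let $W$ be the span of the basis vectors other than $v_j,v_k$. Modulo $W$ the vectors $v_j,v_k,v$ are pairwise independent, so $\Pi=K/W$ has at least six edges.

The density of $S$ modulo $W$ is proportional to the volume of the fibers of the polytope $K$. It is therefore piecewise polynomial and continuous on $\Pi$. The fiber over each vertex is a translate of $\sum_{v_m\in W}[-v_m,v_m]$, which has positive $(d-2)$-dimensional volume. By the first part of the proof, $P$ or $Q$ lies in $W$.

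All edges of $P$ and $Q$ are parallel to generators, and every generator is parallel to an edge of at least one of them. We have shown that, for any two distinct generators of $K_l$, one of $P,Q$ has no edge parallel to either. It follows that one of $P,Q$ has no edge parallel to any generator of $K_l$. Its projection onto $\lin K_l$ is a point.
\end{proof}

\section{Capacity Results}\label{sec:cap}

\subsection{The High-SNR Limit}

\begin{proposition}\label{prop:limit}
The limit $\Gamma$ exists, and
\[
\Gamma=\log|K|-\max\mathsf h(S_1+S_2),
\]
where the maximum is over independent $S_j\in H_j\mathcal X_j$ and is attained. Hence $\Gamma=0$ if and only if some admissible independent pair has a uniform sum on $K$. For such a pair, $P=H_1\mathcal X_1$ and $Q=H_2\mathcal X_2$.
\end{proposition}

\begin{proof}
We have $\mathsf I(S;Y)=\mathsf h(S+Z)-\mathsf h(Z)$ and $\mathsf h(S+Z)\ge\mathsf h(S)$. Differential entropy is upper semicontinuous under weak convergence together with convergence of second moments. This follows from the lower semicontinuity of relative entropy with respect to a fixed Gaussian. The admissible pairs of laws form a weakly compact set, so the maximum is attained.

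If $\sigma\to0$ along a sequence, the optimal pairs have a weakly convergent subsequence. Along it $S+Z$ converges, weakly and with second moments, to the sum of an admissible independent pair. Hence
\[
\mathsf C_{\rm sum}+\mathsf h(Z)\to\max\mathsf h(S_1+S_2).
\]
In the same way $\mathsf C_{\rm coop}+\mathsf h(Z)\to\log|K|$. Only the uniform law on $K$ has entropy $\log|K|$. The last assertion follows by comparing support functions in $P+Q=K$.
\end{proof}

\subsection{Criteria for a Vanishing Cooperation Gain}

\begin{theorem}\label{thm:mac}
Consider the two-user channel of Sec.~\ref{sec:model}.
\begin{enumerate}
\item[(a)] In the optical MAC, $\Gamma=0$ if and only if no circuit of three or more columns of $[H_1\ H_2]$ contains columns of both users.
\item[(b)] In the complex MAC, $\Gamma=0$ if and only if the ranges of $H_1$ and $H_2$ intersect only at the origin.
\item[(c)] If $d\ge2$, neither $H_1\mathcal X_1$ nor $H_2\mathcal X_2$ is a point, and $\partial K$ contains a nonempty relatively open set of extreme points, then $\Gamma>0$.
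\end{enumerate}
\end{theorem}

\begin{proof}
(a) Discard zero columns. The set $K$ is a zonotope generated by positive multiples of the columns. A component of dimension at least two that involves both users contains two nonparallel columns of different users, and these lie in a circuit of size at least three. Conversely, any such circuit lies in a component of dimension at least two. So the stated condition means that each component of dimension at least two involves only one user.

This is necessary by Proposition~\ref{prop:limit} and Theorem~\ref{thm:zon}. If it holds, choose inputs independently for the different components. A user who owns a component makes the received signal uniform on it. On a shared one-dimensional component, apply \cite[Prop.~1]{LCZ}: for every $a\in(0,1)$, a uniform variable on $[0,1]$ is a sum of independent variables with values in $[0,a]$ and $[0,1-a]$. The resulting sum is uniform on $K$.

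(b) Let $x_0$ be a relative interior point of a face of $\mathcal X_j$, and let $\mathcal N$ be the intersection of the kernels of the matrices $B_{jk}$ that are active at $x_0$. The active quadratic forms are convex and maximal at $x_0$, so they are constant on the face. Hence the face lies in $x_0+\mathcal N$. It also contains a neighborhood of $x_0$ in $x_0+\mathcal N$. So its direction space is the complex subspace $\mathcal N$.

Faces of $K$ are sums of complex linear images of such faces. Thus $K$ is circular with complex faces, and necessity follows from Proposition~\ref{prop:limit} and Theorem~\ref{thm:circ}. If the ranges are independent, take $S_j$ uniform on $H_j\mathcal X_j$.

(c) This follows from Proposition~\ref{prop:limit} and Theorem~\ref{thm:curved}.
\end{proof}

\begin{remark}
Suppose that an optical receiver has $d\ge2$ photodetectors, that the two users have more than $d$ LEDs in total, and that any $d$ columns are independent. Then any $d+1$ columns form a circuit, and $\Gamma>0$. In the complex MAC with one receive antenna, $\Gamma>0$ whenever $H_1$ and $H_2$ are nonzero. So the conclusion of~\cite{LCZ} fails as soon as the real amplitude constraint is replaced by a complex one.
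\end{remark}

\section{Conclusion and Future Works}\label{sec:con}

Central symmetry forces every decomposition of a uniform distribution on a bounded set to be uniquely decodable. For the three classes of convex bodies studied here, the only decompositions come from direct sums and from the splitting of intervals. This decides when two independent users attain the cooperative high-SNR capacity under the usual optical and radio peak constraints.

We have not treated every symmetric convex body, and our arguments do not apply to bodies without a center of symmetry. It is natural to ask whether direct sums and intervals account for all decompositions in those cases too. When $\Gamma>0$, our proofs do not give its value. Finding that value for the disc, and including average-intensity constraints, are further open problems.

\appendix

\section{Proof of Lemma~\ref{lem:hf}}\label{app:hf}

Fix a unit vector $h$. For a smooth function $\Phi(x,y)$ put
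\[
\Phi_K=\Phi(V_1,V_2)\one_K,\qquad\delta_\eps\Phi=\eps^{-1/2}\big(\Phi_K(\cdot+\eps h)-\Phi_K\big).
\]
Lemma~\ref{lem:id} gives $\|\delta_\eps\Phi\|_2\le C\|\Phi\|_{C^1(P\times Q)}$. By Theorem~\ref{thm:ud}, the Fourier transform of $\Phi_K$ at $\xi$ is $\langle\mathsf D_\xi,\Phi\rangle$, where $\mathsf D_\xi=|K|e^{i\xi\cdot(x+y)}\mu\otimes\nu$. Hence
\begin{equation}\label{eq:planch}
\int\delta_\eps\Phi\,\overline{\delta_\eps\Psi}\,ds=\int\langle\mathsf D_\xi,\Phi\rangle\overline{\langle\mathsf D_\xi,\Psi\rangle}\,w_\eps(\xi)\,d\xi,\qquad w_\eps(\xi)=\frac{|e^{i\eps h\cdot\xi}-1|^2}{(2\pi)^d\eps}.
\end{equation}

\emph{A limit measure.}
Let $\|\cdot\|$ be the norm of the Sobolev space $H^{-d-2}(\R^{2d})$. Apply \eqref{eq:planch} with $\Phi=\Psi$ equal to the exponential of frequency $\zeta\in\R^{2d}$, and integrate against $(1+|\zeta|^2)^{-d-2}$. This gives
\[
\int\|\mathsf D_\xi\|^2w_\eps(\xi)\,d\xi\le C .
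\]

Let $\mathcal B$ be the set of distributions $\alpha\otimes\beta$ of norm at most one, where $\supp\alpha\subset P$, $\supp\beta\subset Q$, and $\alpha,\beta$ have real Fourier transforms. It is weakly compact and metrizable. Indeed, weak convergence implies pointwise convergence of the transforms, and the conditions of being real and of rank one are closed. Since $\mu$ and $\nu$ are symmetric, $\mathsf D_\xi/\|\mathsf D_\xi\|\in\mathcal B$.

Push the measure $\|\mathsf D_\xi\|^2w_\eps\,d\xi$ forward by $\xi\mapsto(\pm\xi/|\xi|,\ \mathsf D_\xi/\|\mathsf D_\xi\|)$, where the first coordinate lies in projective space. Every sequence $\eps\downarrow0$ has a subsequence along which these measures converge weakly to a finite measure $\Lambda$. For even continuous $\omega$ on the sphere,
\begin{equation}\label{eq:Lambda}
\int\omega\Big(\frac\xi{|\xi|}\Big)\langle\mathsf D_\xi,\Phi\rangle\overline{\langle\mathsf D_\xi,\Psi\rangle}\,w_\eps\,d\xi\longrightarrow\int\omega(u)\langle\alpha\otimes\beta,\Phi\rangle\overline{\langle\alpha\otimes\beta,\Psi\rangle}\,d\Lambda .
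\end{equation}

\emph{Functions of the sum.}
Let $\Phi=\varphi(x+y)$ with $\varphi$ smooth. Up to an error that tends to zero in $L^2$,
\[
\delta_\eps\Phi=\eps^{-1/2}\varphi\cdot\big(\one_K(\cdot+\eps h)-\one_K\big).
\]
On a line parallel to $h$ through the interior of $K$, this function is supported on two intervals of length $\eps$ at the ends of the chord. Translating it by $\eps\tau$, with $\tau\in\R^d$, moves each interval by $\eps|n\cdot\tau|/|n\cdot h|+o(\eps)$ on almost every line. Dominated convergence gives
\[
\int\delta_\eps\Phi(s+\eps\tau)\,\overline{\delta_\eps\Phi(s)}\,ds\longrightarrow\int_{\partial K}|\varphi|^2\big(|n\cdot h|-|n\cdot\tau|\big)_+\,dA .
\]

As a function of $\tau$, the left side is the Fourier transform of the measure $|\langle\mathsf D_\xi,\Phi\rangle|^2w_\eps\,d\xi$ in the variable $\eps\xi$. The function $(|n\cdot h|-|n\cdot\tau|)_+$ is the transform of a measure on the line $\R n$ with mass $|n\cdot h|$ and no atom. L\'evy's continuity theorem and \eqref{eq:Lambda} yield
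\begin{equation}\label{eq:sum}
\int\omega(u)\,|\langle\alpha*\beta,\varphi\rangle|^2\,d\Lambda=\int_{\partial K}\omega(n)\,|\varphi|^2\,|n\cdot h|\,dA .
\end{equation}

Disintegrate both sides over $\pm u$, first for a countable dense set of $\varphi$ and then for all $\varphi$ by continuity. Given $\pm u$, the conditional mean of $|\langle\alpha*\beta,\varphi\rangle|^2$ is the integral of $|\varphi|^2$ against a finite measure on $K_u\cup K_{-u}$. By separability, $\Lambda$-almost everywhere,
\begin{equation}\label{eq:kill}
\langle\alpha*\beta,\varphi\rangle=0\quad\text{for every smooth $\varphi$ that vanishes on }K_u\cup K_{-u}.
\end{equation}

\emph{Supports of the factors.}
Suppose that \eqref{eq:kill} holds and $\alpha\otimes\beta\ne0$. Let $P'=\conv\supp\alpha$ and $Q'=\conv\supp\beta$. These sets are symmetric, because the transforms are real. The Titchmarsh--Lions theorem~\cite[Thm.~4.3.3]{Hormander} states that
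\[
P'+Q'=\conv\supp(\alpha*\beta).
\]
For every exposed point $p$ of $P'$ there is $q\in Q'$ such that $p+q$ is extreme in $P'+Q'$. Then $p+q\in K_{\pm u}$, and so $p\in\pm P_u$. By Straszewicz's theorem,
\begin{equation}\label{eq:supp}
\supp\alpha\subset\conv(P_u\cup-P_u).
\end{equation}

Moreover $P'$ meets $P_u$, and $P'\subset P'+Q'\subset\lin K_u$. Since $P_u-P_u\subset K_u-K_u$, it follows that $P_u\subset\lin K_u$. The same holds for $Q_u$. Thus $\alpha\otimes\beta=0$ almost everywhere over the set of $\pm u$ for which one of these two inclusions fails. By \eqref{eq:sum} with $\varphi=1$, the corresponding boundary points have $|n\cdot h|\,dA$-measure zero. Letting $h$ run through a basis proves (i).

Suppose in addition that $K_u=\{s\}$. Then $\alpha$ and $\beta$ are supported on $\R s$, so their transforms are polynomials along each line orthogonal to $s$. By \eqref{eq:kill}, $\alpha*\beta$ is a nonzero combination of the point masses at $\pm s$. So the product of these polynomials is constant, and it is nonzero for a generic line. Both polynomials are therefore constant. This means that $\alpha$ annihilates every smooth function vanishing on $\R s$.

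To prove (ii), expand $k(x,x')=\chi(x)|x\wedge x'|^2$ as a finite sum $\sum_j\Phi_j(x)\Psi_j(x')$ with real smooth factors. Since $k(x,x)=0$,
\[
\sum_j\int\delta_\eps\Phi_j\,\delta_\eps\Psi_j\,ds=-\eps^{-1}\M_{\eps h}\big[k(x,x')+k(x',x)\big].
\]
By \eqref{eq:planch} and \eqref{eq:Lambda}, the left side tends to $\int|\langle\beta,1\rangle|^2\langle\alpha\otimes\bar\alpha,k\rangle\,d\Lambda$. If $\supp\alpha$ misses $\supp\chi$, the integrand is zero. Otherwise $K_u=\{s\}$, by \eqref{eq:supp} and the hypothesis. The integrand is then zero because $k$ vanishes on $\R s\times\R s$. Every subsequential limit is thus zero, which proves (ii). \qed

\section{Proof of Lemma~\ref{lem:poly}}\label{app:poly}

Let $F=fg$ be the corresponding factorization of the Laplace transform of $\rho$. For $z\in\C^2$,
\[
|f(z)|\le e^{h_{\bar P}(\Re z)},\qquad|g(z)|\le e^{h_{\bar Q}(\Re z)} .
\]
Each vertex $v$ of $\Pi$ is uniquely $p(v)+q(v)$ with $p(v)\in\bar P$ and $q(v)\in\bar Q$.

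\emph{Isolating a chain.}
Integrating over each cell of the subdivision gives a finite sum
\[
F(z)=\sum_vr_v(z)e^{v\cdot z}
\]
over the vertices of the subdivision; this is Brion's formula~\cite{Brion} and its derivatives. Each $r_v$ is a sum of homogeneous rational functions whose denominators are products of real linear forms. Their degrees are at most $-2$. As $\rho$ is continuous, the part of degree $-2$ is $\rho(v)c_v(z)$, where $c_v$ is the transform of the tangent cone of $\Pi$ at $v$. Thus $c_v=0$ unless $v$ is a vertex of $\Pi$. At a vertex with outgoing edge vectors $e,e'$,
\[
c_v(z)=\frac{|\det(e,e')|}{(z\cdot e)(z\cdot e')}.
\]

Let the chain run from $v_0$ to $v_1$, between opposite edges with normals $\pm n$. Let its top be $[v_2,v_3]$, with $v_1-v_0=N(v_3-v_2)$ and $N>1$. If the top is a vertex $v_2$, put $N=2$ and omit the term belonging to $v_3$ below. Let $n'$ be orthogonal to the chord, with $n'\cdot(v_2-v_0)=1$.

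Put $\theta=n+\eps n^\perp$ and $x_\eps=n'\log(1/\eps)$. As $\eps\to0$, the number $c_v(\theta)$ has order $1/\eps$ at the four endpoints of the two opposite edges, and order $1$ at the other vertices. Therefore
\[
\eps\,\rho(v)\,c_v(\theta)\,e^{(v-v_0)\cdot x_\eps}\to k_v,
\]
where $k_v\ne0$ exactly for $v_0,\dots,v_3$. Writing $k_j=k_{v_j}$, the formula for $c_v$ shows that $k_0k_1<0$ and, when the top is an edge, $k_2k_3>0$.

Let $T\to\infty$, with $\eps\to0$ sufficiently slowly. Put $f_T(z)=f(x_\eps+z)$, and let $g_T(z)$ be a suitable constant multiple of $g(x_\eps+z)$. Then, uniformly for $|z-iT\theta|\le T^{2/3}$,
\begin{equation}\label{eq:window}
f_T(z)g_T(z)=\sum_v(k_v+o(1))e^{v\cdot z},
\end{equation}
and
\begin{equation}\label{eq:growth}
\log|f_T|\le h_{\bar P}(\Re z)+O(\log T),\qquad\log|g_T|\le h_{\bar Q}(\Re z)+O(\log T).
\end{equation}
In the coordinates $w=(v_1-v_0)\cdot z/N$ and $\tau=(v_2-v_0)\cdot z$, the limiting sum is
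\[
e^{v_0\cdot z}\big(A(w)+B(w)e^\tau\big),\qquad A(w)=k_0+k_1e^{Nw},\quad B(w)=k_2+k_3e^w .
\]

\emph{Counting zeros.}
Call $x\in\R^2$ a \emph{$v$-point} if $|k_v|e^{v\cdot x}>\sum_{v'\ne v}|k_{v'}|e^{v'\cdot x}$. The term of $v$ then dominates \eqref{eq:window} whenever $\Re z$ lies in a small ball around $x$ plus the normal cone of $\Pi$ at $v$. In that region, \eqref{eq:window} and \eqref{eq:growth} show that $\log|f_T|-p(v)\cdot\Re z$ is pluriharmonic and $O(\log T)$.

Put $L=\sqrt T$. Move a distance $t\le L$ from $x$ along an interior ray of the cone. By the interior gradient estimate, the gradient of the above function there is $O(\log T/(1+t))$. Let $z_0=x+iT\theta$ and let $e$ be a real vector. Deforming the segment $z_0+i[0,L]e$ a distance $L$ along the ray shows that $\arg f_T$ increases along it by $L\,p(v)\cdot e+O(\log^2T)$.

Suppose that $x+t_0e$ is a $v'$-point, with $t_0>0$ fixed. By the argument principle, the number of zeros of $\lambda\mapsto f_T(z_0+\lambda e)$ in the rectangle $0<\Re\lambda<t_0$, $0<\Im\lambda<L$ is
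\begin{equation}\label{eq:count}
\frac L{2\pi}\big(p(v')-p(v)\big)\cdot e+O(\log^2T).
\end{equation}
Here the two short sides contribute $O(\log T)$ by Jensen's formula, since $|f_T|\le T^C$ in a fixed disc around each of them and $|f_T|\ge T^{-C}$ at their endpoints. The same count holds for $g_T$, with $q$ in place of $p$.

\emph{One factor takes the zeros.}
Fix a small $\delta>0$ and a large $M$. Call a zero of $f_Tg_T$ \emph{regular} if $|\Re w|\le M$, $|\Re\tau|\le M$, $|z-iT\theta|\le ML$, and $w$ is at distance at least $\delta$ from the zeros of $AB$. We claim that, for large $T$, all regular zeros belong to the same factor.

Over the allowed values of $w$, the real part of $\log(-A/B)$ is bounded. By Rouch\'e's theorem, in a fixed strip containing all these values, the zeros in $\tau$ are simple. There is one within $o(1)$ of each value of $\log(-A/B)$, and there are no others. A simple zero that is continued along a path in $w$ stays with the same factor.

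The zeros of $A$ and of $B$ form vertical progressions with steps $2\pi/N$ and $2\pi$. So the allowed set of $w$ is connected when $\delta$ is small. Since $N>1$, one of any two consecutive zeros of $A$ is at distance more than $3\delta$ from all zeros of $B$. A small loop around it changes $\log(-A/B)$ by $2\pi i$. Thus any two regular zeros are joined by continuation, along paths that stay within $O(L)$ of $iT\theta$. This proves the claim.

Along a subsequence, and after exchanging the factors if necessary, the regular zeros belong to $g_T$. We show that $\bar P$ is flat.

\emph{Proof of (i).}
Apply \eqref{eq:count} in the direction $e=n'$, along which $w$ is constant, with $\Re w$ very negative. This line passes from $v_0$-points to $v_2$-points. For large $M$, all zeros in between are regular, so $f_T$ has none. Hence
\[
p(v_0)\cdot n'=p(v_2)\cdot n'=h_{\bar P}(n').
\]
Taking $\Re w$ very positive gives $p(v_1)\cdot n'=h_{\bar P}(n')$ in the same way. Along the chain, $v\cdot n'$ increases strictly up to the top and decreases strictly after it. So $\bar P$ contributes to none of the edges before or after the top.

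\emph{Proof of (ii).}
Assume that $q(v_2)=q(v_3)$ and that $N$ is not an even integer. Then there is $\delta_0>0$ such that one of any two consecutive zeros of $B$ is at distance at least $\delta_0$ from the zeros of $A$. If $N$ is not an integer, this follows by comparing the two steps. If $N$ is odd, it follows from periodicity, because $e^{Nw}$ is negative at the zeros of $B$ and positive at those of $A$.

Take a line on which $\tau$ is constant, with $\Re\tau$ large and fixed. It passes from $v_2$-points to $v_3$-points. Within $\delta_0/2$ of each of the selected zeros of $B$ there is a zero of $A+Be^\tau$. At that zero $|B|=|A|e^{-\Re\tau}$ is bounded below. For $\delta$ small and $M$ large, the nearby zeros of $f_Tg_T$ are therefore regular. So $g_T$ has at least $cL$ zeros in the corresponding rectangle. But \eqref{eq:count} allows only $O(\log^2T)$, because $q(v_2)=q(v_3)$. This contradiction proves (ii). \qed

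\end{document}
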